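\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wp}{W_{(p)}}
\newcommand{\Wn}{\widehat W_{(p)}}

\title{Weight Selection in Consensus Protocols\\ by Schatten Norms of Subquadratic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The link weights of an average consensus protocol determine whether it converges and how fast. El Chamie, Neglia and Avrachenkov select them by minimizing the Schatten $p$-norm of the weight matrix. Their error bound can require $p$ of order $n^2\log n$, on a network of $n$ nodes, before it guarantees convergence. We show that polynomially smaller orders suffice. For $p\ge n^{3/2}\log^{C}n$ the minimizer converges on every connected network, with a spectral gap that is optimal in the worst case up to logarithmic factors. If the link weights are constrained to be nonnegative, the order needed for convergence on all networks is $\Theta(n^{6/5})$. For $p\ge n^{6/5}\log n$ the gap is then, on every network, within a polylogarithmic factor of the best gap attainable with arbitrary symmetric weights. On trees these two results hold without the sign constraint. The lower bound of order $n^{6/5}$ applies to both problems.
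\end{abstract}

\section{Introduction}

Many tasks in a network reduce to computing the average of values held by its nodes. An average consensus protocol does this without a coordinator: every node repeatedly replaces its value by a weighted combination of the values around it. The number of iterations needed is governed by the spectral gap of the weight matrix. Maximizing this gap is the Fastest Distributed Linear Averaging (FDLA) problem of Xiao and Boyd \cite{XB}.

The FDLA objective is not smooth, and its subgradients involve eigenvectors of the whole network. El Chamie, Neglia and Avrachenkov \cite{ENA} replace it by the Schatten $p$-norm, whose gradient, for even $p$, is a sum over walks of length $p-1$. They prove that the minimizer converges for large $p$, and that its convergence factor is at most $(n-1)^{1/p}$ times the optimal one. The optimal factor may be as large as $1-\Theta(n^{-2})$. In that case their bound exceeds $1$ until $p$ is of order $n^2\log n$.

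In this paper we study how large $p$ really has to be. We work with the optimality conditions instead of the optimal value, and we obtain the following results.
\begin{itemize}
\item For $p\ge n^{3/2}\log^Cn$ the minimizer of \cite{ENA} has gap at least $n^{-2}\log^{-C}n$ on every connected graph (Proposition~\ref{p:signed}). On a path no weights give more than $O(n^{-2})$.
\item With nonnegative link weights, the minimizer converges for $p\ge Cn^{6/5}$ (Proposition~\ref{p:conv}). For $p\ge n^{6/5}\log n$ its gap is within a polylogarithmic factor of the FDLA optimum of the given graph (Proposition~\ref{p:gap}). On trees both statements hold for the minimizer of \cite{ENA} itself (Proposition~\ref{p:tree}).
\item For every large $p$ there is a tree with $O(p^{5/6})$ nodes on which neither minimizer converges (Proposition~\ref{p:lower}). The exponent $6/5$ is therefore sharp.
\end{itemize}
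For weights of arbitrary sign on general graphs, we do not close the gap between the exponents $6/5$ and $3/2$.

Section~\ref{s:pf} states the problem and Section~\ref{s:rw} reviews earlier work. Section~\ref{s:sn} derives the properties shared by the two minimizers. Sections~\ref{s:signed} and~\ref{s:pos} treat arbitrary and nonnegative weights. Section~\ref{s:lower} gives the lower bound, and Section~\ref{s:c} concludes.

\section{Problem Formulation}\label{s:pf}

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Each link $(i,j)$ has a real weight $w_{ij}=w_{ji}$. The weighted Laplacian $L$ is defined by $(Lg)_i=\sum_jw_{ij}(g_i-g_j)$. The protocol is $\mathbf x(k+1)=W\mathbf x(k)$ with $W=I-L$.

For a scalar or vector function $g$ on $V$ we write $\Delta g=g_i-g_j$ on the link $(i,j)$, and
\[
\En(g,g')=\sum_{E}w_{ij}\,\Delta g\cdot\Delta g'=\sum_ig_i\cdot(Lg')_i,\qquad \En(g)=\sum_Ew_{ij}\|\Delta g\|^2 .
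\]
The second formula is also used for complex $g$. The eigenvalues of $W$ on $\one^\perp$ are $\lambda_2\ge\dots\ge\lambda_n$, and $\delta=1-\lambda_2$. We put $t_+=\max\{t,0\}$.

Throughout, $n$ exceeds a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

\subsection{Convergence Conditions}
The protocol reaches the average from every initial state if and only if
\[
\mu(W):=\|W-\tfrac1n\one\one^T\|_2=\max\{\lambda_2,-\lambda_n\}<1,
\]
see \cite{XB}. We then call $W$ \emph{convergent}. Its gap is $\gamma(W)=1-\mu(W)$. We call $L$ \emph{stable} if $0\preceq L\preceq2I$, that is, if $\mu(W)\le1$. A stable Laplacian has $|w_{ij}|\le1$ and $\sum_jw_{ij}\le2$.

\subsection{Fastest Consensus}
Let $\gamma^*$ be the maximum of $\gamma(W)$ over all real link weights. This is the optimum of the symmetric FDLA problem. For real $p\ge2$ we consider
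\[
\Wp=\underset{w\in\R^E}{\mathrm{Argmin}}\ \Tr|W|^p,\qquad
\Wn=\underset{w\in[0,\infty)^E}{\mathrm{Argmin}}\ \Tr|W|^p .
\]
For even $p$ the first problem is the one in \cite{ENA}. In the second, the self-weights remain unrestricted. The objective is coercive and strictly convex in $w$, and continuous in $(w,p)$. Hence the minimizers are unique and depend continuously on $p$.

\section{Related Work}\label{s:rw}

Our starting point is the bound of \cite[Propositions 2 and 3]{ENA},
\begin{equation}\label{e:old}
\mu(\Wp)\le(n-1)^{1/p}(1-\gamma^*).
\end{equation}
It follows by comparing the $p$-norm and the maximum norm of $(\lambda_2,\dots,\lambda_n)$, so it holds for real $p$. That paper also gives a graph on which $W_{(2)}$ is not convergent. El Chamie and Neglia \cite{EN} study Newton's method for smooth norm minimization and apply it to weight selection. We know of no earlier subquadratic upper bound on the order needed for convergence, and of no lower bound growing with $n$.

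Other methods avoid the Schatten norm. Rokade and Kalaimani \cite{RK} approach the optimal convergence factor by a distributed ADMM iteration in which each node stores a full matrix. Lazy Metropolis weights have gap $\Omega(n^{-2})$ on every graph \cite{Ol}, but may be far from optimal on a given one. Olesker-Taylor and Zanetti \cite{OZ} bound the best gap of a stochastic matrix in terms of vertex conductance.

Several of our tools adapt known ideas. Reading dual variables as embeddings of the graph is standard in Laplacian eigenvalue optimization \cite{Ro,SBXD,GHR}. Weighting a spanning tree by subtree sizes appears in \cite{OZ}. Testing a balance of forces against a distance function is the monotonicity argument for one-dimensional varifolds \cite{AA}. The oscillating test functions in Lemma~\ref{l:main} are modelled on Nash's twists \cite{Na}. Lemma~\ref{l:label} was suggested by Serre's estimates for positive divergence-free tensors \cite{Se}, and it uses the convex envelope description of sticky particles \cite{NS,Wo}. We prove below the versions that we need.

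\section{Schatten Norm Minimization}\label{s:sn}

Let $W$ be $\Wp$ or $\Wn$. Let $u_i$ and $v_i$ be the $i$-th rows of $(W)_+^{(p-1)/2}$ and $(-W)_+^{(p-1)/2}$. Define
\[
\ell_{ij}=\|u_i-u_j\|,\quad r_i=\|v_i\|,\quad F_i=\|(Lu)_i\|,\quad R=\sum_ir_i^2,\quad F=\sum_iF_i .
\]
If $\delta\ge0$, every $u_i$ lies in the unit ball of $\R^n$.

\begin{lemma}\label{l:opt}
The following hold.
\begin{itemize}
\item[(a)] On every link, $\ell_{ij}\le\|v_i-v_j\|\le r_i+r_j$. The first inequality is an equality if $w_{ij}\ne0$.
\item[(b)] $v_i\cdot(Lv)_i\ge r_i^2$, and $(-\lambda_n)_+^{p-1}\le R\le\sum_{k\ge2}(\lambda_k)_+^{p-1}(1-\lambda_k)$.
\item[(c)] A unit eigenvector $\phi$ of $W$ with eigenvalue $\lambda>0$ satisfies $\lambda^{(p-1)/2}|\Delta\phi|\le\ell_{ij}$. In particular $|\Delta\phi|\le2\ell_{ij}$ if $\lambda\ge1-1/p$.
\item[(d)] If all link weights are nonnegative, then $r_i\le\sum_jw_{ij}\ell_{ij}\le F$.
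\end{itemize}
\end{lemma}
\begin{proof}
The derivative of the objective in $w_{ij}$ is $p(\|\Delta v\|^2-\|\Delta u\|^2)$, which gives (a). On the range of $(-W)_+$ we have $L\succeq I$. This gives the first claim of (b), and hence $R\le\En(v)$. By (a), $\En(v)=\En(u)$, which is the sum in (b). Also $R=\Tr(-W)_+^{p-1}$. Part (c) follows from $u_i\cdot\phi=\lambda^{(p-1)/2}\phi_i$.

For (d), parts (a) and (b) give $r_i\le\|(Lv)_i\|\le\sum_jw_{ij}\ell_{ij}$. Put $d_k=\|u_k-u_i\|$. Convexity of the norm gives $(Ld)_k\le F_k$ for all $k$. The entries of $Ld$ sum to zero, so $\sum_jw_{ij}\ell_{ij}=-(Ld)_i\le F$.
\end{proof}

To bound $R$ and $F$ we need a comparison matrix.

\begin{lemma}\label{l:tree}
The graph $G$ has a Laplacian $L'\preceq4I$ with nonnegative weights whose $(k+1)$-th smallest eigenvalue is at least $(n^2/k^2+n)^{-1}$ for $1\le k<n$. In particular $\gamma^*\ge1/(8n^2)$.
\end{lemma}
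\begin{proof}
Take a rooted spanning tree. Let $n_j$ be the size of the subtree at $j$, and let $j'$ be the parent of $j$. Give the link $(j,j')$ the weight $w'_j=n_j/n_{j'}$, and give the other links weight zero. Weighted degrees are at most $2$, so $L'\preceq4I$.

Put $s=n/k$. Going up from the leaves, mark a non-root node whenever its remaining subtree has more than $s$ nodes, and remove that subtree. Finally mark the root. At most $k$ nodes are marked, and every component of unmarked nodes has at most $s$ nodes.

Let $g$ vanish on the marked nodes. For an unmarked node $i$, let $P_i$ be the path from $i$ to its first marked ancestor, with links indexed by their lower ends. Let $m_j\le\min\{s,n_j\}$ be the number of these paths that use link $j$. Then
\[
\sum_{j\in P_i}\frac{m_j}{w'_j}=\sum_{j\in P_i}m_j+\sum_{j\in P_i}\frac{m_j}{n_j}(n_{j'}-n_j)\le s^2+n .
\]
By Cauchy--Schwarz, $g_i^2\le(s^2+n)\sum_{j\in P_i}w'_j(g_j-g_{j'})^2/m_j$. Summing over $i$ gives $\|g\|^2\le(s^2+n)g^TL'g$, and the min--max principle gives the eigenvalue bound. For the last claim use $I-L'/4$.
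\end{proof}

\begin{lemma}\label{l:RF}
If $p\ge n^{6/5}$ and $\delta\ge0$, then
\[
R\le Cnp^{-3/2},\qquad F\le Cnp^{-5/4},\qquad\lambda_n\ge-1+1/p .
\]
In particular $L$ is stable.
\end{lemma}
\begin{proof}
For $1\le k<n$ put $x_k=(\lambda_{k+1})_+^{p-1}$, $t_k=p(1-\lambda_{k+1})\ge0$ and $\beta_k=p/(n^2/k^2+n)$. Then $x_k\le e^{-t_k/2}$. Let $Y=\sum_kx_k(t_k+t_k^2)$.

The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. With Lemmas~\ref{l:opt} and~\ref{l:tree} this gives
\[
\sum_kx_k\beta_k\le p\sum_Ew'\|\Delta u\|^2\le p\sum_Ew'\|\Delta v\|^2\le4pR\le4Y .
\]
So the indices with $t_k+t_k^2\le\beta_k/8$ contribute at most $Y/2$ to $Y$. Each other index contributes at most $Ce^{-c\sqrt{\beta_k}}$. Since $p/n\ge p^{1/6}$,
\[
Y\le C\sum_{k\ge1}e^{-ck\sqrt p/n}+Cne^{-c\sqrt{p/n}}\le Cn/\sqrt p .
\]
Now $R\le Y/p$ and $F^2\le n\sum_iF_i^2\le nY/p^2$. Finally $R\le e^{-2}$, so $-\lambda_n\le e^{-2/p}\le1-1/p$.
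\end{proof}

The next estimate is immediate for nonnegative weights. We need it for weights of both signs, and we do not optimize the logarithms.

\begin{lemma}\label{l:energy}
Let $L$ be any stable Laplacian on $G$. If $\rho_i\ge0$ and a scalar or vector function $g$ satisfies $\|\Delta g\|\le\rho_i+\rho_j$ on every link, then $\En(g)\lesssim\sum_i\rho_i^2$.
\end{lemma}
\begin{proof}
First let $g$ be real-valued, and normalize $\sum\rho_i^2=1$. For an interval $J$ let $g_J(i)$ be the length of $J\cap(-\infty,g_i)$. Put
\[
Q(s)=\frac1s\int_\R\En(g_{[t,t+s]})\,dt,\qquad Q^*=\sup_{s>0}Q(s).
\]
A link with $|\Delta g|=d\le2$ contributes $w_{ij}$ times a number in $[0,sd]$. For $s\ge2$ this number is $d^2-d^3/(3s)$. Hence $Q^*<\infty$, $Q(s)\le C$ for $s\le n^{-2}$, and $|Q(s)-\En(g)|\le C$ for $s\ge n^2$. Moreover
\[
Q(2s)-Q(s)=\frac1s\int\En(g_{[t-s,t]},g_{[t,t+s]})\,dt .
\]
Let $\sigma=s/K$, with $K\ge2$ chosen below. Split the integrand as
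\[
\En(g_{[t-\sigma,t]},g_{[t,t+\sigma]})+\En(g_{[t-s,t-\sigma]},g_{[t,t+\sigma]})+\En(g_{[t-s,t]},g_{[t+\sigma,t+s]}).
\]
By Cauchy--Schwarz the first term contributes at most $Q^*/K$.

Each other term equals $-\En(a,b)$, where $a=|J|-g_J$, $b=g_{J'}$, and $J$ lies below $J'$ at distance $\sigma$. The supports of $a$ and $b$ are disjoint. Every link between them has an endpoint in
\[
S_t=\{i:\ 2\rho_i\ge\max\{\sigma,|g_i-t|\}\}.
\]
Let $a',b'$ be the restrictions of $a,b$ to $S_t$. Then $\En(a-a',b-b')=0$ and $\En(a'),\En(b')\le2s^2|S_t|$. It follows that
\[
|\En(a,b)|\le(\En(a)+\En(b))/K+CKs^2|S_t| .
\]
Since $\int|S_t|\,dt\le8/\sigma$, we obtain $Q(2s)\le Q(s)+5Q^*/K+CK^2$.

Every $s\le n^2$ is reached from $(0,n^{-2}]$ in at most $T=\lceil4\log_2n\rceil$ doublings. Taking $K=10T$ gives $Q^*\le Q^*/2+CT^3$. Thus $\En(g)\le CT^3$.

For vector $g$, let $\xi$ be a standard Gaussian vector and put
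\begin{equation}\label{e:gauss}
N=1+\max_{E:\ \Delta g\ne0}\frac{|\xi\cdot\Delta g|}{\|\Delta g\|},\qquad\text{so that}\quad\mathbb EN^2\le C\log n .
\end{equation}
Apply the scalar case to $\xi\cdot g/N$, multiply by $N^2$ and take expectations.
\end{proof}

\section{Minimization with Arbitrary Link Weights}\label{s:signed}

With negative weights, a sum over links cannot be bounded term by term. The following lemma takes the place of such bounds.

Fix $\rho>0$ and a map $z:V\to\R^3$. A function $M(z,z')$ has \emph{size $B$ at node $i$} if it is smooth when both arguments are within $20\rho$ of $z_i$, and its derivatives of order $k=0,\dots,10$ are there at most $CB\rho^{-k}$ in absolute value. Sizes multiply under products. A node is \emph{active} for $M$ if it is an endpoint of a link with $M(z_i,z_j)\ne0$. It is \emph{near} if its image under $z$ is within $10\rho$ of the image of an active node.

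\begin{lemma}\label{l:kernel}
Let $L$ be stable, and let $M$ be symmetric and zero on the diagonal. Suppose that $M$ has size $B_i$ at each near node $i$. Suppose also that every link with a near endpoint satisfies $\|\Delta z\|\le\rho_i+\rho_j$, where $0\le\rho_i,\rho_j\le\rho$. Then
\[
\Big|\sum_Ew_{ij}M(z_i,z_j)\Big|\lesssim\rho^{-2}\sum_{i\ \mathrm{near}}B_i\rho_i^2 .
\]
\end{lemma}
\begin{proof}
Take a smooth partition of unity $\theta_\beta$, $\beta\in\rho\mathbb Z^3$, consisting of translates supported within $2\rho$ of $\beta$. Keep only those $\beta$ for which $\theta_\beta$ is nonzero at an active node. Let $\theta'_\beta$ and $\theta''_\beta$ be smooth cutoffs equal to $1$ within $4\rho$ and $5\rho$ of $\beta$, and vanishing beyond $5\rho$ and $6\rho$, respectively. On every link,
\[
M=\sum_\beta M_\beta,\qquad M_\beta(z,z')=\theta_\beta(z)\theta'_\beta(z')M(z,z').
\]
The nodes of $V_\beta=\{i:\|z_i-\beta\|\le8\rho\}$ are near. Put $B_\beta=\min_{V_\beta}B_i$ and $e_\xi(z)=\theta''_\beta(z)e^{\mathrm i\xi\cdot z/\rho}$. Fourier inversion in $\R^6$ and the bounds on ten derivatives give
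\[
M_\beta(z,z')=\iint m(\xi,\xi')e_\xi(z)e_{\xi'}(z')\,d\xi\,d\xi',\qquad\iint|m|(1+\|\xi\|)(1+\|\xi'\|)\le CB_\beta .
\]
The function $e_\xi$ has Lipschitz constant $C(1+\|\xi\|)/\rho$, and $e_\xi(z)$ varies only on links inside $V_\beta$. Lemma~\ref{l:energy} therefore gives
\[
\En(e_\xi(z))\lesssim(1+\|\xi\|)^2\rho^{-2}\sum_{V_\beta}\rho_i^2 .
\]
By Cauchy--Schwarz for $L\succeq0$, we get $|\sum_{i,j}L_{ij}M_\beta(z_i,z_j)|\lesssim B_\beta\rho^{-2}\sum_{V_\beta}\rho_i^2$. The sum to be bounded is $-\frac12\sum_{i,j}L_{ij}M(z_i,z_j)$, and each node lies in a bounded number of sets $V_\beta$.
\end{proof}

\begin{lemma}\label{l:main}
Let $K=\log^An$, where $A$ is a sufficiently large absolute constant. If $K^2n^{3/2}\le p\le K^4n^2$, then $\Wp$ does not satisfy $0\le\delta\le K^{-4}n^{-2}$.
\end{lemma}
\begin{proof}
Suppose that it does. Then Lemma~\ref{l:RF} applies. Let $\phi\perp\one$ be a unit vector with $L\phi=\delta\phi$. Since $\delta\le1/p$, Lemma~\ref{l:opt} gives
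\begin{equation}\label{e:phi}
|\Delta\phi|\le2(r_i+r_j)\quad\text{on every link.}
\end{equation}
We will find a level of $\phi$ that no link can cross. The powers of $\log n$ hidden in $\lesssim$ will not depend on $A$.

\medskip\noindent\emph{Choice of the level.}
We have $\max\phi-\min\phi\ge n^{-1/2}$. Place masses $1$, $r_i^2$ and $F_i$ at the points $\phi_i$, and apply the Hardy--Littlewood maximal inequality to these three measures. It gives $y_0\in(\min\phi,\max\phi)$ such that, for all $s>0$, the set $V_s=\{i:|\phi_i-y_0|\le s\}$ satisfies
\begin{equation}\label{e:good}
|V_s|\le Csn^{3/2},\qquad\sum_{V_s}r_i^2\le Csn^{3/2}p^{-3/2},\qquad\sum_{V_s}F_i\le Csn^{3/2}p^{-5/4}.
\end{equation}
Put $\kappa=K^2n^{3/2}p^{-5/4}$, so that $K^{-3}n^{-1}\le\kappa\le n^{-3/8}$. We claim that for every $s>0$,
\begin{equation}\label{e:claim}
\sum_{i\in V_s}\frac{r_i^2}{\|u_i-x\|+K\kappa s}\le\frac{\kappa s}{K}\qquad\text{whenever }\|x\|\le1 .
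\end{equation}
Taking $x=u_i$ shows that \eqref{e:claim} implies $r_i\le\kappa s$ on $V_s$. So the claim gives $r_i\le\kappa|\phi_i-y_0|$ for all $i$. Since $G$ is connected, some link has $\phi_j\le y_0<\phi_i$. On it \eqref{e:phi} gives $|\Delta\phi|\le2\kappa|\Delta\phi|$, a contradiction. It remains to prove the claim.

\medskip\noindent\emph{Induction on the scale.}
Put $R'=\sum_{V_{8s}}r_i^2$. If $R'\le\kappa^2s^2$, then \eqref{e:claim} is trivial. This covers all $s\ge1/\kappa$. It therefore suffices to prove \eqref{e:claim} at a scale $s$ with $R'>\kappa^2s^2$, assuming it at all scales at least $8s$. By \eqref{e:good}, such a scale has $n^{-3}\le\kappa s\le1$.

The induction hypothesis gives $r_i\le\kappa\max\{8s,|\phi_i-y_0|\}$. By \eqref{e:phi}, a link whose interval of $\phi$-values meets $[y_0-6s,y_0+6s]$ then lies in $V_{7s}$ and has $|\Delta\phi|\le32\kappa s$.

Fix $x$ with $\|x\|\le1$. Let $\chi,\tilde\chi\in[0,1]$ be fixed smooth functions of $(\phi-y_0)/s$. We take $\chi=1$ on $V_s$ and $\chi=0$ outside $V_{2s}$, and $\tilde\chi=1$ on $V_{3s}$ and $\tilde\chi=0$ outside $V_{4s}$. Put $\alpha=1/\log n$, $\Theta=\kappa s/K$ and
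\[
h_i=\sqrt{\|u_i-x\|^2+(8K\kappa s)^2},\qquad\omega_i=\frac{(u_i-x,\ 8K\kappa s)}{h_i},\qquad a_i=\chi_i^2h_i^{\alpha-1}.
\]
Then $c\le h_i^\alpha\le C$, $\|\omega_i\|=1$ and
\begin{equation}\label{e:polar}
\ell_{ij}^2=(\Delta h)^2+h_ih_j\|\Delta\omega\|^2 .
\end{equation}
The induction hypothesis also gives $\sum_{V_{8s}}r_i^2/h_i\le C\Theta$. Call a quantity \emph{negligible} if its absolute value is $\lesssim\Theta/K$. With $\bar a=(a_i+a_j)/2$, define
\[
S_1=\sum_Ew_{ij}\bar a(\Delta h)^2,\qquad S_2=\sum_Ew_{ij}\bar a\,h_ih_j\|\Delta\omega\|^2,\qquad S_3=\En(\chi^2,h^{1+\alpha}).
\]
We will show that, up to negligible errors,
\begin{equation}\label{e:four}
S_1+S_2\ge\sum_ia_ir_i^2,\qquad\alpha S_1+S_2+\frac{S_3}{1+\alpha}=0,\qquad S_2\ge0,\qquad S_3=0 .
\end{equation}
These relations give $\sum_{V_s}r_i^2/h_i\lesssim\Theta/K$. For large $A$ this sum is at most $\Theta/8$. Since $h_i\le8(\|u_i-x\|+K\kappa s)$, \eqref{e:claim} follows.

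We apply Lemma~\ref{l:kernel} to $z=(\phi,h,g)$ for several functions $g$. In each case the near nodes lie in $V_{6s}$, and $|\Delta g|\le C(r_i+r_j)$ on their links. So we may take $\rho_i=C_1r_i$ and $\rho=8C_1\kappa s$, with $C_1$ an absolute constant. A difference of coordinates has size $\rho$. Both $s$ and $h_i$ are at least $cK\rho$. Hence, if $b$ is a product of smooth cutoffs at these scales and a bounded power $h^\beta$, then $\Delta b$ has size $h_i^\beta/K$. A kernel of size $\rho^2/(Kh_i)$ has a negligible sum.

\medskip\noindent\emph{First relation.}
By \eqref{e:polar} and Lemma~\ref{l:opt}(a),
\[
S_1+S_2=\sum_Ew_{ij}\bar a\|\Delta v\|^2=\sum_ia_i\,v_i\cdot(Lv)_i-\tfrac12\En(a,r^2).
\]
With $g=r^2/\rho$, the sum $\En(a,r^2)$ has the kernel $\rho\,\Delta a\,\Delta g$, of size $\rho^2/(Kh_i)$. Now use Lemma~\ref{l:opt}(b).

\medskip\noindent\emph{Second relation.}
We have the identity
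\[
\frac{u_i-x}{h_i}\cdot(Lu)_i=(Lh)_i+\frac12\sum_jw_{ij}h_j\|\Delta\omega\|^2 .
\]
Multiply by $\chi_i^2h_i^\alpha$ and sum over $i$. By \eqref{e:good},
\[
|\En(\chi^2h^\alpha,h)+S_2|\le C\sum_{V_{2s}}F_i\le C\Theta/K .
\]
By Taylor's formula, the kernel of $\En(\chi^2h^\alpha,h)-S_3/(1+\alpha)$ is
\[
\alpha\chi_i^2(\Delta h)^2\int_0^1(1-\tau)\big(h_i+\tau(h_j-h_i)\big)^{\alpha-1}d\tau
\]
plus the same expression with $i$ and $j$ exchanged. It differs from $\alpha\bar a(\Delta h)^2$ by a kernel of size $\rho^2/(Kh_i)$.

\medskip\noindent\emph{Third relation.}
Choose a smooth $\psi$ supported in $[1/2,2]$ with $\sum_D\psi(h/D)^2=1$, where $D$ runs over the powers of $2$. Let $\xi$ and $N$ be as in \eqref{e:gauss} for the function $\omega$. For fixed $D$ and $\xi$ put
\[
b=\psi(h/D)\chi h^{(\alpha-1)/2},\qquad f=bh/D,\qquad g=D\,\xi\cdot\omega/N,\qquad t=1/(\rho\sqrt K).
\]
On the relevant links $D/3\le h\le3D$, so $|\Delta g|\le3\ell_{ij}$ by \eqref{e:polar}. Expanding gives
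\begin{align*}
\frac{b_i^2+b_j^2}{2}\frac{h_ih_j}{D^2}(\Delta g)^2-\frac{|\Delta(fe^{\mathrm itg})|^2}{t^2}
={}&\frac{h_ih_j}{2D^2}(\Delta b)^2(\Delta g)^2-\frac{(\Delta f)^2}{t^2}\\
&+f_if_j\Big((\Delta g)^2-\frac{2-2\cos(t\Delta g)}{t^2}\Big).
\end{align*}
Each term on the right has size $\rho^2/(KD)$, and each node is near for boundedly many $D$. Also $\En(fe^{\mathrm itg})\ge0$. Multiply by $w_{ij}N^2$, sum over the links and over $D$, and take expectations. The first term on the left becomes $S_2$, which proves the relation.

\medskip\noindent\emph{Fourth relation.}
Let $f$ be $\chi^2$ or $\tilde\chi$, viewed as a function of $\phi$. Let $P$ be a primitive of $(f')^2$ with $|P|\le C/s$. Writing $\phi_\tau=\phi_j+\tau\Delta\phi$, we have
\[
(\Delta f)^2-\Delta\phi\,\Delta P=-\tfrac12(\Delta\phi)^2\int_0^1\!\!\int_0^1\big(f'(\phi_\tau)-f'(\phi_{\tau'})\big)^2d\tau\,d\tau' .
\]
This kernel has size $\rho^4/s^4$. Also $\En(P,\phi)=\delta\sum_iP_i\phi_i\le C\delta\sqrt n/s$. Hence
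\[
\En(f)\lesssim B:=\delta\sqrt n/s+\kappa^2R'/s^2 .
\]
Now take $g=h^{1+\alpha}$ and $t=\Theta/(KR')$. Since $R'>\kappa^2s^2$, we have $t\rho\le1$. The kernels $f_if_j(1-\cos t\Delta g)$ and $\Delta(\chi^2)(\sin t\Delta g-t\Delta g)$ have size $t^2\rho^2$, so their sums are $\lesssim t^2R'$ in absolute value. The first kernel gives $\En(fe^{\mathrm itg})\lesssim B+t^2R'$.

Because $\tilde\chi=1$ on the support of $\chi$ and at its neighbors,
\[
\sum_Ew_{ij}\Delta(\chi^2)\sin(t\Delta g)=\mathrm{Im}\sum_{i,j}L_{ij}\,\chi_i^2e^{-\mathrm itg_i}\,\tilde\chi_je^{\mathrm itg_j}.
\]
Cauchy--Schwarz and the second kernel now give $t|S_3|\lesssim B+t^2R'$. So $S_3$ is negligible provided that $BR'\le C\kappa^2s^2/K^4$.

From \eqref{e:good} and $r_i\le8\kappa s$ on $V_{8s}$ we have two bounds, $R'\le C\kappa^2s^3n^{3/2}$ and $R'\le Csn^{3/2}p^{-3/2}$. Using the first for $R'$ and their product for $R'^2$, we get
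\[
BR'\le C\kappa^2s^2\big(\delta n^2+\kappa^2n^3p^{-3/2}\big)=C\kappa^2s^2\big(\delta n^2+K^4n^6p^{-4}\big)\le C\kappa^2s^2/K^4 .
\]
This proves \eqref{e:four} and completes the induction.
\end{proof}

We can now state the main result for the unconstrained problem.

\begin{prop}\label{p:signed}
There is an absolute constant $A$ such that, on every connected graph,
\[
p\ge n^{3/2}\log^{2A}n\quad\Longrightarrow\quad\mu(\Wp)\le1-\frac1{n^2\log^{4A}n}.
\]
\end{prop}
\begin{proof}
Let $K$ be as in Lemma~\ref{l:main}. For $p\ge K^4n^2$, \eqref{e:old} and Lemma~\ref{l:tree} give $\gamma(\Wp)\ge1/(16n^2)>K^{-4}n^{-2}$. As $p$ decreases to $K^2n^{3/2}$, the number $\delta$ varies continuously and cannot enter $[0,K^{-4}n^{-2}]$. So it stays above $K^{-4}n^{-2}$. In this range Lemma~\ref{l:RF} gives $1+\lambda_n\ge1/p\ge K^{-4}n^{-2}$.
\end{proof}

\noindent\textbf{Remark:} On a path, the function $g_i=i$ has $\En(g)\le n$ for every stable $L$. Hence $\gamma^*\le C/n^2$, and the gap in Proposition~\ref{p:signed} is optimal in the worst case up to logarithmic factors.

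\section{Minimization with Nonnegative Link Weights}\label{s:pos}

In this section $W=\Wn$, so $\delta\ge0$.

\subsection{Guaranteeing Convergence}

\begin{prop}\label{p:conv}
If $p\ge Cn^{6/5}$, then $\Wn$ is convergent on every connected graph.
\end{prop}
\begin{proof}
By Lemma~\ref{l:RF} we only need to exclude $\delta=0$. In that case the links of positive weight have a connected component $S\ne V$. Its normalized indicator is an eigenvector of $W$ with eigenvalue $1$. On a link of $G$ leaving $S$, Lemmas~\ref{l:opt} and~\ref{l:RF} give
\[
n^{-1/2}\le\ell_{ij}\le r_i+r_j\le2F\le Cnp^{-5/4}.
\]
This is false when $p/n^{6/5}$ is large enough.
\end{proof}

\subsection{Comparison with the Optimal Solution}

A slow eigenvector of $\Wn$ may vary sharply across links of small weight, and other weights could exploit those links. We show that a small change of the eigenvector removes these variations.

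\begin{lemma}\label{l:label}
Let $p\ge n^{6/5}\log n$ and $\delta\le1/p$, and let $\phi\perp\one$ be a unit vector with $L\phi=\delta\phi$. There are $\tilde\phi\in\R^n$ and $\rho_i\ge0$ such that
\[
\|\tilde\phi-\phi\|\le\tfrac12,\qquad|\Delta\tilde\phi|\le\rho_i+\rho_j\ \text{ on every link of }G,\qquad\sum_i\rho_i^2\lesssim\delta .
\]
\end{lemma}
\begin{proof}
Put $\alpha=1/\log n$, $\varepsilon=n^{-2}$ and $\tilde r_i=r_i+\varepsilon$. For $y\in\R^n$ let $h(y)=(\|y\|^2+\varepsilon^2)^{1/2}$ and $H=h^{1+\alpha}$. For $\|y\|\le2$,
\begin{equation}\label{e:hess}
\|\nabla H\|\le2,\qquad(c\alpha/h)I\preceq\nabla^2H\preceq(2/h)I .
\end{equation}

\noindent\emph{A family of measures.}
Regard each link as a unit interval, and extend $u$ and $\phi$ linearly along it. Let $\pi$ be the measure with density $w_{ij}\ell_{ij}^2$ on each link. Where $\ell_{ij}>0$, put $\tau=\Delta u/\ell_{ij}$ and $\sigma=\Delta\phi/\ell_{ij}$. By Lemma~\ref{l:opt}(c), $|\sigma|\le2$ and $\int\sigma^2d\pi=\delta$.

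On each link at $i$ with $\ell_{ij}>r_i/4$, take the points with $\|u-u_i\|\le r_i/8$. Let $A_i$ be their union. The sets $A_i$ are disjoint, and $|\phi-\phi_i|\le r_i/4$ on $A_i$. The remaining links at $i$ contribute at most $r_i/2$ to $\sum_jw_{ij}\ell_{ij}$. So Lemma~\ref{l:opt}(d) gives
\begin{equation}\label{e:star}
\pi(A_i)\ge r_i^2/16 .
\end{equation}

For $\|x\|\le1$ define a measure $\nu_x$ on $\R$ as a sum of two parts. The first puts mass $\varepsilon+2F_i-\nabla H(u_i-x)\cdot(Lu)_i\ge\varepsilon$ at each point $\phi_i$. The second is the image under $\phi$ of $\tau^T\nabla^2H(u-x)\tau\,d\pi$. By \eqref{e:hess}, every interval $J$ satisfies
\begin{equation}\label{e:mass}
\nu_x(J)\ge c\alpha\int_{\phi\in J}\frac{d\pi}{h(u-x)} .
\end{equation}
For Lipschitz $\zeta$, integration by parts on each link gives
\begin{equation}\label{e:parts}
\int\zeta\,d\nu_x=\sum_i(\varepsilon+2F_i)\zeta(\phi_i)-\int\zeta'(\phi)\,\sigma\,\tau\cdot\nabla H(u-x)\,d\pi .
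\end{equation}
In particular the total mass is $n\varepsilon+2F$. If $\|x-u_i\|\le2r_i$, then \eqref{e:star}, \eqref{e:mass} and the atom at $\phi_i$ give
\begin{equation}\label{e:dense}
\nu_x([\phi_i-\tilde r_i,\phi_i+\tilde r_i])\ge c_0\alpha\tilde r_i
\end{equation}
for an absolute constant $c_0>0$.

\medskip\noindent\emph{Definition of $\tilde\phi$.}
Put $\eta=c_0\alpha/40$ and
\[
\Phi_x(y)=\frac{y^2}2-\frac1\eta\int(y-y')_+\,d\nu_x(y'),\qquad y\in\R .
\]
Let $\|x-u_i\|\le2r_i$. If $|y-\phi_i|\le4\tilde r_i$ and $t=10\tilde r_i$, then \eqref{e:dense} gives
\[
\Phi_x(y+t)+\Phi_x(y-t)-2\Phi_x(y)=t^2-\frac1\eta\int(t-|y-y'|)_+\,d\nu_x(y')<0 .
\]
So $\Phi_x$ does not touch its convex envelope on $[\phi_i-4\tilde r_i,\phi_i+4\tilde r_i]$, and the envelope is affine there. Let $T_i(x)$ be its slope.

Since $\Phi_x$ grows quadratically, the corresponding supporting line touches $\Phi_x$ on both sides of $\phi_i$. Call $J=[a,b]\ni\phi_i$ a \emph{contact interval} for $(i,x)$ if the line touches at $a$ and $b$. Such an interval contains $[\phi_i-4\tilde r_i,\phi_i+4\tilde r_i]$. The function $\Phi_x$ is a smooth function plus a concave one. It is therefore differentiable at $a$ and $b$, with derivative $T_i(x)$. Hence
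\begin{equation}\label{e:contact}
\nu_x(J)=\eta|J|,\qquad|T_i(x)-\phi_i|\le2(n\varepsilon+2F)/\eta .
\end{equation}
Define $\tilde\phi_i=T_i(u_i)$. By \eqref{e:contact} and Lemma~\ref{l:RF}, $\|\tilde\phi-\phi\|\le C\log^{-1/4}n\le1/2$.

Let $\rho_i$ be the largest value of $|\tilde\phi_i-\tilde\phi_j|$ over the neighbors $j$ with $r_j\le r_i$, or zero if there is none. For such a neighbor, $\ell_{ij}\le2r_i$ and $|\Delta\phi|\le4r_i$, so $\tilde\phi_j=T_i(u_j)$. From now on we consider only nodes with $\rho_i>0$. For each of them, let $x_i(t)$, $0\le t\le1$, be the segment from $u_i$ to the point $u_j$ of a maximizing neighbor, and let $l_i\le2r_i$ be its length.

\medskip\noindent\emph{Variation of $T_i$.}
Let $[a,b]$ and $[a',b']$ be contact intervals for $(i,x)$ and $(i,x')$. The two supporting lines give
\[
T_i(x)-T_i(x')\le\frac{(\Phi_x-\Phi_{x'})(b')-(\Phi_x-\Phi_{x'})(a)}{b'-a},
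\]
and the same holds with $x$ and $x'$ exchanged. Thus $T_i$ is Lipschitz on the segment. As $x'\to x$, limit points of $a'$ and $b'$ are touching points for $x$. So the pointwise Lipschitz constant of $T_i$ at $x$ is at most the supremum of $\|\nabla_x(\Phi_x(b)-\Phi_x(a))\|/|J|$ over contact intervals $J=[a,b]$.

By \eqref{e:parts}, \eqref{e:hess}, Cauchy--Schwarz, \eqref{e:mass} and \eqref{e:contact}, the square of this ratio is at most
\[
\frac{C}{\eta^2|J|^2}\Big(\int_{\phi\in J}\frac{|\sigma|\,d\pi}{h(u-x)}\Big)^2\lesssim\frac1{|J|}\int_{\phi\in J}\frac{\sigma^2d\pi}{h(u-x)} .
\]
For a point $q$ on a link, put $D_i(q)=\|u(q)-u_i\|+\tilde r_i$. Let $s_i(q)$ be the infimum of the lengths of the contact intervals for $(i,x_i(t))$, $0\le t\le1$, that contain $\phi(q)$. It is $\infty$ if there is none. We have
\[
l_i^2\int_0^1\frac{dt}{h(u(q)-x_i(t))}\lesssim\frac{r_i^2}{D_i(q)} .
\]
Indeed, if $D_i(q)\ge5\tilde r_i$, then $h\ge D_i(q)/3$ along the segment. Otherwise use that the left side is at most $\min\{l_i^2/\varepsilon,\,Cl_i\log n\}$. Integrating the derivative of $T_i$ along the segment now gives
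\begin{equation}\label{e:schur}
\sum_i\rho_i^2\lesssim\int\sigma^2\sum_i\frac{r_i^2}{s_i(q)D_i(q)}\,d\pi(q).
\end{equation}

\noindent\emph{Summation over the nodes.}
Fix $q$. For powers of two $s$ and $D$, consider the nodes with $s\le s_i(q)<2s$ and $D\le D_i(q)<2D$. All finite values lie in $[\varepsilon,C]$, so there are $O(\log^2n)$ such classes.

For each node of a class, choose a point of its segment and a corresponding contact interval of length less than $2s$ containing $\phi(q)$. These intervals share a point, so two of them cover all the others. Those two intervals contain $\phi(A_i)$ for every $i$ in the class. The two corresponding points $x$ satisfy $h(u-x)\le CD$ on all these sets $A_i$. By \eqref{e:star}, \eqref{e:mass} and \eqref{e:contact},
\[
\sum_{i\text{ in the class}}r_i^2\le16\,\pi\Big(\bigcup A_i\Big)\le CD\eta s/\alpha\le CDs .
\]
The inner sum in \eqref{e:schur} is therefore $O(\log^2n)$, and $\sum_i\rho_i^2\lesssim\delta$.
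\end{proof}

\begin{prop}\label{p:gap}
On every connected graph,
\[
p\ge n^{6/5}\log n\quad\Longrightarrow\quad\gamma(\Wn)\ge\gamma^*/\log^Cn .
\]
\end{prop}
\begin{proof}
Let $\En^*$ be the form of an optimal FDLA Laplacian, which is stable. We first show that $\gamma^*\lesssim\delta$.

If $\delta\le1/p$, the vector $\tilde\phi$ of Lemma~\ref{l:label} is at distance at least $1/2$ from the constant vectors. Lemma~\ref{l:energy} gives $\gamma^*/4\le\En^*(\tilde\phi)\lesssim\delta$. If $\delta\ge1/2$, there is nothing to prove.

In the remaining case put $x_k=(\lambda_k)_+^{p-1}$. Lemmas~\ref{l:opt} and~\ref{l:energy} give
\[
\gamma^*\sum_{k\ge2}x_k\le\En^*(u)\lesssim R\le\sum_{k\ge2}x_k(1-\lambda_k)\le\Big(\delta+\frac{C\log n}p\Big)\sum_{k\ge2}x_k .
\]
The last step uses $x_k\le x_2e^{-(p-1)(\lambda_2-\lambda_k)}$ for the indices with $\lambda_2-\lambda_k>2\log n/(p-1)$. Since $\delta>1/p$, we again get $\gamma^*\lesssim\delta$.

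It remains to bound $1+\lambda_n$. Lemma~\ref{l:opt}(b) gives $-\lambda_n\le n^{1/(p-1)}(\lambda_2)_+$. Hence $\min\{\delta,1\}\le1+\lambda_n+C\log n/p$. By Lemma~\ref{l:RF}, the right side is $\lesssim1+\lambda_n$.
\end{proof}

\begin{prop}\label{p:tree}
If $G$ is a tree and $p\ge Cn^{6/5}$, then $\Wp=\Wn$. Thus Propositions~\ref{p:conv} and~\ref{p:gap} hold for $\Wp$ on trees.
\end{prop}
\begin{proof}
The matrix $\Wn$ is convergent, so every link of the tree has positive weight. No sign constraint is active, and by convexity $\Wn$ is the unconstrained minimizer.
\end{proof}

\noindent\textbf{Remark:} For even $p$, the sign constraint fits the distributed projected gradient method of \cite{ENA}. The gradient is unchanged, and each weight is projected on $[0,1]$ instead of $[-1,1]$.

\section{A Network on Which Convergence Fails}\label{s:lower}

\begin{prop}\label{p:lower}
For every sufficiently large $p$ there is a tree with at most $Cp^{5/6}$ nodes on which neither $\Wp$ nor $\Wn$ is convergent.
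\end{prop}
\begin{proof}
Put $q=\lceil\sqrt p\rceil$ and $k=\lceil Bq^{2/3}\rceil$, where $B$ is a large constant. For large $p$ we have $k\le q$. The constants below do not depend on $B$. Join two hubs $0$ and $0'$ by a bridge, and attach to each hub $k$ paths of $q$ nodes, called legs. The tree has $2(kq+1)=O(p^{5/6})$ nodes.

Suppose that one of the minimizers is convergent. Testing $L$ on the indicator of one side of a link shows that all weights are positive. By uniqueness they are invariant under the automorphisms of the tree. Number a leg $1,\dots,q$ starting from hub $0$. Let $w_j$ and $\ell_j$ refer to the link $(j-1,j)$, and let $w_0$ and $\ell_0$ refer to the bridge. Stability gives $w_j\le1$ and $kw_1\le2$. We derive incompatible bounds on $\ell_0$.

\medskip\noindent\emph{Links of a leg.}
Since $\lambda^{(p-1)/2}(1-\lambda)\le2/p$ on $[0,1]$, every set $S$ of nodes satisfies
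\begin{equation}\label{e:flux}
\Big\|\sum_{i\in S}(Lu)_i\Big\|\le2\sqrt{|S|}/p .
\end{equation}
Put $J_j=w_j\ell_j$ for $1\le j\le q$, and $J_{q+1}=0$. By \eqref{e:flux}, $J_j\le Cq^{-3/2}$ and $|J_j-J_{j+1}|\le2/p$. Lemma~\ref{l:opt}(d) gives $r_j\le J_j+J_{j+1}\le Cq^{-3/2}$ for $j\ge1$. For $j\ge2$ it follows that $\ell_j\le r_{j-1}+r_j\le4w_j\ell_j+4/p$. Hence
\begin{equation}\label{e:dich}
w_j\ge1/8\quad\text{or}\quad\ell_j\le8/p\qquad(2\le j\le q).
\end{equation}

\noindent\emph{Lower bound on $\ell_0$.}
Let $\beta$ be the smallest eigenvalue of the principal submatrix of $L$ on one leg. Let $\psi>0$ be its unit eigenvector. The test vector $(1,\dots,q)$ gives $\beta\le3/q^2\le3/p$. Placing $\psi$ and $-\psi$ on two legs of the same hub gives an eigenvector of $L$. So Lemma~\ref{l:opt}(c) gives $|\psi_j-\psi_{j-1}|\le C\ell_j$, where $\psi_0=0$. By \eqref{e:dich} and Cauchy--Schwarz,
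\[
q^{-1/2}\le\max\psi\le\psi_1+\sqrt{8\beta q}+C/q .
\]
If $\psi_1<q^{-1/2}/2$, this gives $\beta\ge c/q^2$ and $\max\psi\le Cq^{-1/2}$. Then
\[
w_1\psi_1=\beta\sum_j\psi_j\ge\beta/\max\psi\ge cq^{-3/2},
\]
so $\psi_1\ge ckq^{-3/2}$. If $\psi_1\ge q^{-1/2}/2$, the same bound holds because $k\le q$. Therefore, for large $p$,
\begin{equation}\label{e:hub}
\ell_1\ge ckq^{-3/2},\qquad r_0\ge\ell_1-r_1\ge\ell_1/2 .
\end{equation}

Consider the exchange of the two halves of the tree. On even vectors $W$ acts as a symmetric matrix $W_0$. On odd vectors it acts as $W_0-2w_0ee^T$, where $e$ is the coordinate vector of the hub. The function $f(t)=p^{-1}\Tr(tee^T-W_0)_+^p$ is convex, so
\[
v_0\cdot v_{0'}=\tfrac12\big(f'(0)-f'(2w_0)\big)\le0 .
\]
By Lemma~\ref{l:opt}(a) and \eqref{e:hub}, $\ell_0=\|v_0-v_{0'}\|\ge r_0\ge ckq^{-3/2}$.

\medskip\noindent\emph{Upper bound on $\ell_0$.}
By \eqref{e:flux} and \eqref{e:hub}, $w_0\ell_0\le C\sqrt k\,q^{-3/2}\le\ell_1/4$. Lemma~\ref{l:opt}(d) gives $r_0\le kw_1\ell_1+w_0\ell_0$, so $kw_1\ge1/4$.

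Let $\bar u_j$ be the average of $u$ over the $j$-th nodes of the legs at hub $0$, and let $\bar u_0=u_0$. By \eqref{e:flux},
\[
kw_j\|\bar u_j-\bar u_{j-1}\|\le2\sqrt{kq}/p .
\]
For $j=1$ this bounds $\|\bar u_1-\bar u_0\|$ by $C(kq)^{-1/2}$. For $j\ge2$ we also have $\|\bar u_j-\bar u_{j-1}\|\le\ell_j$. So \eqref{e:dich} bounds each of these increments by $16\sqrt{q/k}/p$, and their sum by $C(kq)^{-1/2}$.

The average of $u$ over any $kq$ nodes has norm at most $(kq)^{-1/2}$, because $\|W\|_2\le1$. It follows that $\|u_0\|\le C(kq)^{-1/2}$, and by symmetry $\ell_0\le C(kq)^{-1/2}$.

The two bounds on $\ell_0$ give $k^{3/2}\le Cq$, which is false for large $B$.
\end{proof}

\noindent\textbf{Remark:} To guarantee convergence on all networks with at most $n$ nodes, both problems need $p\ge cn^{6/5}$. This exceeds the diameter of any such network. Small values of $p$, for which the gradient is local, therefore cannot guarantee convergence without a safeguard such as the projection in \cite[Section 7]{ENA}.

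\section{Conclusion}\label{s:c}

Schatten norm minimization yields a convergent protocol at orders polynomially below $n^2$. For nonnegative link weights, and for arbitrary weights on trees, the threshold is $\Theta(n^{6/5})$. A further logarithmic factor in $p$ gives a polylogarithmic approximation of the optimal gap. For arbitrary weights on general graphs, the threshold lies between $cn^{6/5}$ and $n^{3/2}\log^Cn$. Its exact order remains open, as does an analogue of Proposition~\ref{p:gap} in that setting. When $p$ is much larger than $\log n/\gamma^*$, the bound \eqref{e:old} remains the more precise estimate for $\Wp$.

\end{document}
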